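# Minimax rank-based federated feature screening when classes rarely share a client

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank-based federated screening compares observations only within clients. Under label shift, two classes may rarely or never occur on the same client, and their comparison must then be made through other classes. This paper determines how accurately the one-versus-rest Mann–Whitney utility can be estimated from within-client ranks. We prove a minimax lower bound for every pattern of missing classes and give a one-shot procedure that attains it, logarithms included, whenever suitable anchor classes exist. With three classes, this requirement follows from the heterogeneity condition used in earlier work. If two classes never meet, then $m$ clients of size about $n$ have an effective sample size of order $n\log m$ rather than $nm$. A client holding exactly those two classes adds about $n$ to it. A single client holding both of them together with the anchor restores the pooled rate for all $m=O(n)$. The lower bound also covers procedures with access to all raw data, if each client measures on its own unknown monotone scale.

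## 1 Introduction

Screening by ranks is attractive in federated classification. It needs no moment assumptions, and each client can compute its contribution from comparisons among its own observations. Under label shift, however, a client may lack some classes altogether. This raises three difficulties:

1. **Missing comparisons.** A one-versus-rest utility compares each class with all the others, but two classes that never share a client are never compared.
2. **Nontransitivity.** For independent variables, $P(X_1<X_2)$ and $P(X_2<X_3)$ do not determine $P(X_1<X_3)$ (Steinhaus and Trybuła, 1959).
3. **Limited resolution.** A third class can serve as a common scale, but $n$ observations of it locate a point on that scale only to within about $n^{-1/2}$. Averaging over clients does not remove this blur.

Rank utilities for classification include MV-SIS (Cui et al., 2015) and CAVS (Xie et al., 2020). Li et al. (2020) and Li and Xu (2024) developed distributed screening for identically distributed clients. Qin et al. (2025) treated label shift through a one-versus-rest Mann–Whitney utility, LR-FFS, and stated that its federated estimator attains the pooled rate under a condition allowing missing classes. With three or more classes that estimator can be inconsistent (Example 1). Estimating each pair of classes separately, as their variant LR-FFS-PAIR does, removes the bias but uses only the clients holding that pair. We therefore ask: *how much can the other clients say about two classes that rarely meet?*

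Comparison through a common reference is familiar from chained equipercentile equating (Kolen and Brennan, 2014). In fixed-effect network meta-analysis, the precisions of independent direct and indirect evidence add (Rücker, 2012). The closest minimax result known to us concerns binomial mixtures. Following Tian et al. (2017), Vinayak et al. (2019) showed that, in a suitable range, $m$ coins tossed $n$ times each determine their bias distribution to Wasserstein error of order $(n\log m)^{-1/2}$. Their lower bound matches moments. It does not transfer to a rank vector, whose law is nonlinear in the class distributions and reflects their fine structure.

The answer depends on which *triples* of classes occur together. Take three classes and a fixed number of features. Let $m$ clients hold classes $\{1,2\}$ and another $m$ hold $\{2,3\}$, with $n$ observations per class. The minimax error is of order $(N^*)^{-1/2}$, where $N^*$ is given below for $1\le m_0\le m$.

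| Additional clients | Order of $N^*$ |
|---|---|
| none | $n\log(1+m)$ |
| $m_0$ holding $\{1,3\}$ | $nm_0+n\log(1+m)$ |
| $m_0$ holding $\{1,2,3\}$ | $nm_0\times n\log\{1+m/(nm_0)\}$ |

Direct and indirect sample sizes add in the second row. In the third they multiply, up to the logarithm, until the pooled size $nm$ is reached.

We make three contributions. First, we construct a one-shot procedure that estimates a smoothed comparison from two-class clients and its small remainder from three-class clients. Second, we prove a matching lower bound, including the dependence on the number of features. Its main steps are a complex deformation of the rank likelihood and a pair of models that two-class clients can barely distinguish. Third, we extend the lower bound to raw data on client-specific scales, and the upper bound to longer chains of classes.

Section 2 describes the procedure and Section 3 states the theory. Section 4 gives exact examples, and Section 5 discusses what remains open. The proofs are in the Appendix.

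## 2 Methodology

### 2.1 Background and notations

There are $m$ clients, $p\ge1$ features and a fixed number $R\ge3$ of classes. Client $l$ has $n_{l,r}$ observations of class $r$, and *holds* that class if $n_{l,r}>0$. We condition on the labels and put $n_l=\sum_rn_{l,r}\ge1$, $N=\sum_ln_l$ and $\pi_r=\sum_ln_{l,r}/N$. The setting is as follows.

- **S1 (Label shift).** Observations are independent, and the law of the feature vector depends on the class but not on the client. Feature $j$ has a continuous distribution function $F_{j,r}$ in class $r$. Dependence among features is arbitrary.
- **S2 (Local ranks).** A *local rank procedure* is any possibly randomized function of the labels and of the ranks of each feature within each client.

S2 places no limit on communication. It includes all the model-free federated algorithms of Qin et al. (2025).

We drop the index $j$ when discussing one feature. With $A_{rs}=\int F_r\,dF_s$, the LR-FFS utility is

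$$
\omega=\max_s\left|\gamma_s-\tfrac12\right|,\qquad \gamma_s=\sum_{r\ne s}\frac{\pi_r}{1-\pi_s}A_{rs}.\tag{1}
$$

Let $n$ be the smallest nonzero $n_{l,r}$. Let $m_{rs}$ and $m_{rsa}$ count the clients that hold all the indicated classes. Let $m^+_{rs}$ count those that hold $r$, $s$ and at least one other class. With $t=\log(2p)$, define

$$
\begin{gathered}
T_{rs}=n(t+nm_{rs}^+),\qquad \Lambda_{rs}=\log(1+N/T_{rs}),\\
N^*=\min_{r\ne s}\{nm_{rs}+T_{rs}\Lambda_{rs}\},\qquad \varepsilon^*=\sqrt{t/N^*}.
\end{gathered}\tag{2}
$$

### 2.2 Comparison through an anchor class

Fix classes $r,s$ and a third class $a$, the *anchor*. For independent $X_r\sim F_r$ and $X_s\sim F_s$, put $U=F_a(X_r)$ and $V=F_a(X_s)$. If $F_r,F_s\ll F_a$, then $2A_{rs}-1=\mathbb E\,\mathrm{sgn}(V-U)$.

We approximate the sign function using a Jackson-type kernel. For odd $k$, let $S_k$ be the even polynomial with $S_k(2\sin\theta)=\sin(k\theta)/(k\sin\theta)$. Given $K\ge1$, let $k_i$ be the smallest odd integer that is at least $K/i^2$. Set

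$$
\kappa=\prod_{1\le i\le\sqrt K}S_{k_i}^2,\qquad q(x)=\frac{\int_0^x\kappa}{\int_0^1\kappa},\qquad \rho=1-q.
$$

Since $q$ is odd,

$$
2A_{rs}-1=\mu+\Delta,\qquad \mu=\mathbb E\,q(V-U),\qquad \Delta=\mathbb E\{\mathrm{sgn}(V-U)\rho(|V-U|)\}.\tag{3}
$$

A *block* consists of $b$ observations from each required class, all on one client. Write $(x)_d=x(x-1)\cdots(x-d+1)$.

In an $(r,a)$-block, let $M_i$ be the number of anchor observations below the $i$-th observation of class $r$. Then $\hat u_d=b^{-1}\sum_i(M_i)_d/(b)_d$ is unbiased for $\mathbb EU^d$ when $d\le b$. Define $\hat v_d$ in the same way from a disjoint $(s,a)$-block. Writing $q(v-u)=\sum q_{dd'}u^dv^{d'}$, put

$$
\hat\mu=\sum_{d,d'}q_{dd'}\hat u_d\hat v_{d'}.\tag{4}
$$

In an $(r,s,a)$-block, let $M_{ii'}$ count the anchor observations between $X_{r,i}$ and $X_{s,i'}$. For a polynomial $f$, obtain $\tilde f(M)$ by replacing each $x^d$ with $(M)_d/(b)_d$. Put

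$$
\hat\Delta=b^{-2}\sum_{i,i'}\mathrm{sgn}(X_{s,i'}-X_{r,i})\,\tilde\rho(M_{ii'}).\tag{5}
$$

Unbiased estimation of a polynomial approximant is a standard device (Lepski et al., 1999). The gain here comes from (5). Essentially only pairs within distance of order $1/K$ on the anchor scale contribute to it, and its variance is smaller than that of a Mann–Whitney statistic by a factor of order $K^2$.

### 2.3 Federated estimation

We aggregate by a median of means. Let $J=\lceil8\log(20R^2p^2)\rceil$. Given a list of $\nu$ clients, each forms $\lceil J/\nu\rceil$ disjoint blocks with $b=\lfloor n/(2\lceil J/\nu\rceil)\rfloor$. The block statistics are divided into $J$ equal groups, discarding fewer than $J$ of them. Their *aggregate* is the median of the group means. The factor 2 lets a client serve on two lists with disjoint observations.

The constant $c_0$ below comes from Condition (C3), and $c_1>0$ is a sufficiently small constant.

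**Algorithm 1 (Anchored federated feature screening).** For each feature, carry out Step 1 or Step 2 for every pair $r<s$, and then Step 3.

- **Step 1.** If $m_{rs}\ge c_0m$ or $nm_{rs}\ge T_{rs}\Lambda_{rs}$, let $\bar A_{rs}$ be the aggregate of the Mann–Whitney statistics from the clients holding $r$ and $s$.
- **Step 2.** Otherwise choose an anchor $a$ as in (C3), and set $K=\max\{1,c_1\sqrt{n\Lambda_{rs}}\}$.
  - Take $\min(m_{ra},m_{sa})$ clients holding $r,a$ and equally many holding $s,a$. Pair their blocks, and let $\bar\mu$ be the aggregate of (4).
  - Let $\bar\Delta$ be the aggregate of (5) over the clients holding $r,s,a$, or zero if there are none.
  - Set $\bar A_{rs}=(1+\bar\mu+\bar\Delta)/2$.
- **Step 3.** Put $\bar A_{sr}=1-\bar A_{rs}$ and substitute into (1) to obtain $\bar\omega_j$.

Once the class counts have been announced, each client makes a single upload, with $O(K)$ numbers per block and feature.

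## 3 Theoretical Properties

Fix constants $B\ge1$, $L>1$ and $c_0>0$. We use the following conditions.

- **(C1)** Every nonzero $n_{l,r}$ lies in $[n,Bn]$, and $\min_r\pi_r\ge c_0$.
- **(C2)** For every feature and all $r,s$, we have $F_r\ll F_s$ and $\int(dF_r/dF_s)^4\,dF_s\le L^4$.
- **(C3)** Every pair with $m_{rs}<c_0m$ has an anchor $a$ with $\min(m_{ra},m_{sa})\ge c_0m$ and $m_{rsa}\ge c_0m_{rs}^+$.
- **(C4)** $\log(2pm)\le n^{1/7}$, and $n$ exceeds a sufficiently large constant.

Throughout, $c$ and $C$ denote positive constants that depend only on $R,B,L,c_0$ and may change between occurrences.

Condition (C2) holds for bounded location shifts of normal or Student distributions. Some overlap is necessary (Example 2). Condition (C3) holds, after decreasing $c_0$, if one class is present on every client.

For $R=3$, Condition (C3) also follows from (C1) and the heterogeneity condition of Qin et al. (2025). That condition bounds from below a weighted average of $\pi_r^l(1-\pi_r^l)$, where $\pi_r^l=n_{l,r}/n_l$. Every class therefore shares a constant fraction of the clients with some other class. At most one pair fails to do so, and the remaining class is its anchor.

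**Proposition 1.** *Under (C2), $|\Delta|\le C/K$. There is a constant $C_1\ge10$ such that, if $b\ge C_1K^{3/2}$, then $\hat\mu$ and $\hat\Delta$ are unbiased for $\mu$ and $\Delta$, and*

$$
\mathrm{var}(\hat\mu)\le\frac Cb\exp(CK^2/b),\qquad \mathrm{var}(\hat\Delta)\le\frac{C}{bK^2}.
$$

The first variance grows exponentially once $K$ exceeds $\sqrt b$, while the second decreases in $K$. Balancing the two gives (2).

**Theorem 2 (Uniform accuracy and screening).** *Under (C1)–(C4), Algorithm 1 satisfies*

$$
P\Big(\max_{j\le p}|\bar\omega_j-\omega_j|\le C\varepsilon^*\Big)\ge1-\frac1{20p}.
$$

*On this event, thresholding at $\delta$ retains every feature with $\omega_j>\delta+C\varepsilon^*$. Any two features whose utilities differ by more than $2C\varepsilon^*$ are ranked correctly.*

**Theorem 3 (Minimax lower bound).** *Assume (C1) and (C4). There are two models $\mathbf F^+$ and $\mathbf F^-$ for one feature, with all between-class likelihood ratios at most $L$, whose utilities differ by at least $2c\varepsilon^*$ and which have the following property. Let the $p$ features be independent given the labels, each following one of the two models. For every local rank procedure, some assignment of models to features is recovered with probability less than $e^{-\sqrt p/6}$. In particular,*

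$$
\inf_{\tilde\omega}\ \sup P\Big(\max_{j\le p}|\tilde\omega_j-\omega_j|\ge c\varepsilon^*\Big)\ge1-e^{-\sqrt p/6},
$$

*where the infimum is over local rank procedures and the supremum is over laws satisfying S1 and (C2).*

Thus $\varepsilon^*$ is the minimax rate under (C1)–(C4). It has the pooled order $\sqrt{t/N}$ exactly when every pair of classes satisfies

$$
m_{rs}\gtrsim m\qquad\text{or}\qquad t+nm_{rs}^+\gtrsim m.
$$

When $t\ll m$, a pair therefore needs either a constant fraction of all the clients, or about $m$ *observations* on clients that also hold a third class.

The restriction to ranks can be dropped when measurements are not comparable across clients.

**Corollary 4 (Client-specific scales).** *Suppose client $l$ records $g_{lj}(X_j)$, where the $g_{lj}$ are unknown strictly increasing functions. Theorem 3 then holds for all procedures based on the pooled raw records, with the worst case taken also over the $g_{lj}$.*

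The last result removes the need for a common anchor.

**Theorem 5 (Longer chains).** *Assume (C1), (C4) and $dF_r/dF_s\le L$ for all features and classes. Suppose the graph with edges $\{r,s\}$ satisfying $m_{rs}\ge c_0m$ is connected. Then a one-shot local rank procedure satisfies Theorem 2 with $N^*$ replaced by*

$$
n\min_{r\ne s}m_{rs}+nt\log\{1+N/(nt)\}.
$$

By Theorem 3, this rate is minimax whenever two classes never meet, and whenever no client holds more than two classes.

## 4 Examples

The examples have three classes. Half of the clients hold $\{1,2\}$ and half hold $\{2,3\}$, with $n$ observations per class, so $\pi=(1/4,1/2,1/4)$.

**Example 1 (A feature missed by one-versus-rest aggregation).** Let $\ell_d$ be the Legendre polynomial on $[0,1]$ with $\ell_d(1)=1$. Give the classes densities $1+\ell_2/2$, $1$ and $1+\ell_3/2$. Since $\int_0^x\ell_2=\{\ell_3(x)-\ell_1(x)\}/10$ and $\int_0^1\ell_3^2=1/7$,

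$$
A_{12}=A_{23}=\tfrac12,\qquad A_{13}=\tfrac12+\tfrac1{280},\qquad\omega=\tfrac1{840}.
$$

Every local one-versus-rest statistic has mean $1/2$. The estimator of Qin et al. (2025) is therefore $O_P(N^{-1/2})$, and their threshold discards the feature with probability tending to one. Their heterogeneity condition holds, with indices $2/3$, $1$ and $2/3$.

Their calculation of $\mathbb E\bar U_{j,r}$ treats the law of $X_j$ given $Y\ne y_r$ as common to all clients. They note in their Section 2.3 that it can vary, but their theorems do not exclude this. Algorithm 1 is consistent here under (C4) as $n\to\infty$.

**Example 2 (No overlap).** Let class 2 be uniform on $[0,1]\cup[2,3]$, and let classes 1 and 3 be supported in $(1,2)$. The law of the local ranks does not depend on $F_1$ or $F_3$, while $\omega$ ranges over $[0,1/6]$.

**Example 3 (One additional client).** Let $m\asymp n$ and let $p$ be fixed. The minimax error is of order $(n\log n)^{-1/2}$. Adding a client that holds $\{1,3\}$ leaves this order unchanged. Adding one that holds $\{1,2,3\}$ reduces it to the pooled order $n^{-1}$.

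## 5 Conclusion and Discussions

When classes are missing, the information in within-client ranks is not determined by pairwise sample sizes. A client holding three classes can measure the fine-scale part of a comparison that chaining loses. Formula (2) gives the exact order of this gain.

The lower bound concerns estimating the utility and sorting features by it. Testing whether all class distributions are identical is a different problem. The least favorable densities are nearly uniform but oscillate rapidly, so smoothness assumptions may allow faster rates. We have not optimized (C4), treated very unequal nonzero class counts, or studied the procedure by simulation. For $R\ge4$, the exact rate remains open for designs that violate (C3) and are not settled by Theorem 5.

## Appendix A. Proofs of the upper bounds

Put $w(x)=\exp(-\sqrt{K|x|}/8)$, so that $\int_{\mathbb R}w=256/K$.

**Lemma 6.** *The polynomial $q$ has degree at most $10K$, and $|q|\le1$ on $[-1,1]$. For $x\in[0,1]$ and $d\ge0$,*

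$$
|\rho^{(d)}(x)|\le C(CK)^dw(x)^4.
$$

*Proof.* We have $k_i\le3K/i^2$, so $\sum k_i\le5K$. This gives the degree. The bound on $q$ holds because $\kappa$ is even and nonnegative.

On the disk $|z|\le3/2$, the function $\theta=\arcsin(z/2)$ has derivative of modulus less than one, so $|\mathrm{Im}\,\theta|\le|\mathrm{Im}\,z|$. The value $S_k(z)$ equals $2\sin(k\theta)/(kz)$. It is also an average of exponentials $e^{\mathrm id\theta}$ with $|d|<k$. Hence

$$
|S_k(z)|\le e^{k|\mathrm{Im}\,z|}\min\{1,2/(k|z|)\}.
$$

For $k=k_i$ with $i\le\sqrt{K|z|}/2$, the minimum is at most $1/2$. Therefore

$$
|\kappa(z)|\le4e^{10K|\mathrm{Im}\,z|}\,2^{-\sqrt{K|z|}}.\tag{6}
$$

For $1\le d\le10K$, apply Cauchy's estimate on the circle of radius $d/(20K)$ about $x$. On this circle $\sqrt{K|z|}\ge\sqrt{Kx}-\sqrt{d/20}$. With (6), this gives $|\kappa^{(d)}(x)|\le4(CK)^d2^{-\sqrt{Kx}}$. The same bound holds for $d=0$, and derivatives of order above $10K$ vanish.

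Since $\kappa(0)=1$ and $|\kappa'|\le CK$, we have $\int_0^1\kappa\ge c/K$. As $\log2>1/2$, the claim follows for $d\ge1$. For $d=0$, use $0\le\rho(x)\le C\int_{Kx}^\infty2^{-\sqrt y}dy\le Ce^{-\sqrt{Kx}/2}$. ∎

**Lemma 7.** *Let $Z_1,\dots,Z_b$ be independent and uniform on $[0,1]$, and let $f$ have degree at most $b$. If $M_I$ counts the $Z_i$ in an interval $I\subset[0,1]$ of length $x$, then*

$$
\tilde f(M_I)=\sum_{d=0}^b\frac{f^{(d)}(x)}{(b)_d}\sum_{|S|=d}\ \prod_{i\in S}\big(\mathbf 1\{Z_i\in I\}-x\big).\tag{7}
$$

*Consequently $\mathbb E\tilde f(M_I)=f(x)$. If $I'$ has length $x'$ and $\varsigma=|I\cap I'|-xx'$, then*

$$
\mathrm{cov}\{\tilde f(M_I),\tilde f(M_{I'})\}=\sum_{d=1}^b\frac{f^{(d)}(x)f^{(d)}(x')}{d!\,(b)_d}\,\varsigma^d.\tag{8}
$$

*Proof.* For $f(x)=x^k$, the statistic is the average of $\prod_{i\in D}\mathbf 1\{Z_i\in I\}$ over $k$-element sets $D$. Expand each indicator about $x$ and use $\binom{b-d}{k-d}/\binom bk=(k)_d/(b)_d$. Linearity gives (7). Products indexed by different sets $S$ are orthogonal, which gives (8). ∎

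We will also use $(b)_d\ge(b!)^{d/b}\ge(b/e)^d$.

**Proof of Proposition 1.** By (C2), $U$ and $V$ have densities $g_r,g_s$ on $[0,1]$ with $L^4$ norms at most $L$. The transformed anchor observations are uniform. Young's inequality gives $\|w*g_r\|_4+\|w*g_s\|_4\le C/K$.

For an index pair $\iota=(i,i')$, put $w_\iota=w(V_{i'}-U_i)$. Hölder's inequality gives $\mathbb Ew_\iota^2\le\mathbb Ew_\iota\le C/K$. With Lemma 6, this proves $|\Delta|\le C/K$.

For distinct index pairs, $\mathbb Ew_\iota w_{\iota'}\le C/K^2$. For example, if the first index is shared, this expectation is $\int g_r(w*g_s)^2\le\|g_r\|_2\|w*g_s\|_4^2$. Write $\iota\sim\iota'$ when the first or the second index is shared. Since $K\le b$,

$$
b^{-4}\sum_{\iota\sim\iota'}\mathbb Ew_\iota w_{\iota'}\le\frac C{bK^2},\qquad
\mathbb E\Big(b^{-2}\sum_\iota w_\iota\Big)^2\le\frac C{K^2}.\tag{9}
$$

We bound both variances by conditioning on all the $U_i$ and $V_{i'}$.

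*The statistic $\hat\mu$.* Apply (7) to each of the two independent anchor samples. The conditional mean is $b^{-2}\sum q(V_{i'}-U_i)$. It has mean $\mu$ and variance at most $2/b$. The term of $\hat\mu$ indexed by $\iota$ has conditional variance at most

$$
\sum_{d+d'\ge1}\frac{q^{(d+d')}(V_{i'}-U_i)^2}{d!\,d'!\,(b)_d(b)_{d'}}\le C\frac{K^2}be^{CK^2/b}w_\iota^2,
$$

by Lemma 6. Minkowski's inequality and (9) bound the expected conditional variance of $\hat\mu$ by $Cb^{-1}e^{CK^2/b}$.

*The statistic $\hat\Delta$.* The conditional mean is $b^{-2}\sum\mathrm{sgn}(V_{i'}-U_i)\rho(|V_{i'}-U_i|)$. It has mean $\Delta$. Terms with no shared index are independent, so (9) bounds its variance by $C/(bK^2)$.

Let $I,I'$ be the intervals between the two points of $\iota$ and of $\iota'$, with lengths $x,x'$. We have $|\varsigma|\le\sqrt{xx'}\le x+x'$. By (8) and Lemma 6, the conditional covariance of the two terms is at most

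$$
C\frac{K^2}b|\varsigma|\,e^{CK^2(x+x')/b}w(x)^4w(x')^4\le C\frac{K^2}b|\varsigma|\,w(x)^2w(x')^2.
$$

The last step uses $CK^2x/b\le\sqrt{Kx}/4$, which holds when $C_1$ is large.

Since $\sqrt x\,w(x)\le CK^{-1/2}$, this bound is at most $C(K/b)w_\iota w_{\iota'}$. By (9), the pairs with $\iota\sim\iota'$ contribute at most $C/(bK^2)$.

For the other pairs, $I$ and $I'$ are independent. Put $\Omega(y)=\mathbb E[\mathbf 1\{y\in I\}w(x)^2]$. From $|\varsigma|\le|I\cap I'|+xx'$,

$$
\mathbb E\{|\varsigma|w(x)^2w(x')^2\}\le\int_0^1\Omega^2+\Big(\int_0^1\Omega\Big)^2\le2\int_0^1\Omega^2.
$$

If $y\in I$, then $w(x)^2\le w(y-U_i)w(y-V_{i'})$. Hence $\Omega\le(w*g_r)(w*g_s)$ and $\int\Omega^2\le C/K^4$. These pairs also contribute at most $C/(bK^2)$. ∎

**Proof of Theorem 2.** Suppose $J$ independent estimators each have mean squared error at most $v$. By the inequalities of Markov and Hoeffding, their median has error at most $2\sqrt v$ except with probability $e^{-J/8}$. There are at most $R^2p$ medians, so all these bounds hold together with probability at least $1-1/(20p)$. We work on that event.

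We have $J\asymp t$ and $N\asymp nm$. A list of $\nu$ clients gives $b\ge n/(4\lceil J/\nu\rceil)$, and each group contains at least $n\nu/(8J)$ observations per class. Fix a pair and write $T=T_{rs}$ and $\Lambda=\Lambda_{rs}$.

In Step 1 the squared error is at most $Ct/(nm_{rs})$. In both cases of that step $nm_{rs}\ge cT\Lambda$, because $T\Lambda\le N$. The squared error is therefore at most $Ct/N^*$.

In Step 2, $T\Lambda\ge N^*/2$, so it suffices to bound the squared errors by $Ct/(T\Lambda)$. Condition (C4) gives $\Lambda\le Cn^{1/7}$ and $b\ge cn^{6/7}$. Hence $b\ge C_1K^{3/2}$ when $c_1$ is small, and Proposition 1 applies.

For the blocks used in $\bar\mu$ we have $\nu\ge c_0m$. Since $\Lambda\le N/(nt)$,

$$
K^2/b\le1+Cc_1^2\Lambda(1+nt/N)\le1+Cc_1^2(\Lambda+1).
$$

For small $c_1$, it follows that

$$
(\bar\mu-\mu)^2\le\frac{Ct}Ne^{CK^2/b}\le\frac{Ct}Ne^{\Lambda/2}\le\frac{Ct}{T\Lambda}.\tag{10}
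$$

The last step uses $\Lambda e^{\Lambda/2}\le e^\Lambda-1=N/T$.

If $m_{rs}^+=0$, then $T=nt$ and $(\bar\Delta-\Delta)^2\le C/K^2\le Ct/(T\Lambda)$. Otherwise $T\le2n^2m_{rs}^+$, and (C3) gives

$$
(\bar\Delta-\Delta)^2\le\frac{Ct}{nm_{rsa}K^2}\le\frac{Ct}{T\Lambda}.
$$

Finally, (1) gives $|\bar\omega-\omega|\le\max_{r\ne s}|\bar A_{rs}-A_{rs}|$. The screening statements follow from the triangle inequality. ∎

**Proof of Theorem 5.** Take $T=nt$, $\Lambda=\log(1+N/T)$ and the corresponding $K$. Use Step 1 when $nm_{rs}\ge T\Lambda$. Otherwise join $r$ to $s$ by a simple path $r=a_0,\dots,a_k=s$ in the graph.

Let $\Gamma_i$ be the distribution function of $U=F_{a_i}(X_{a_{i-1}})$. It is $L$-Lipschitz, and $F_{a_{i-1}}=\Gamma_i\circ F_{a_i}$. Hence

$$
A_{rs}=\int_0^1\Gamma_1\circ\cdots\circ\Gamma_k(v)\,dv.
$$

Form blocks for each edge, using disjoint observations for different edges. Within each of the $J$ groups, estimate $\Gamma_i(v)$ by the mean of $\{1+\sum q_{dd'}\hat u_dv^{d'}\}/2$, truncated to $[0,1]$. Call this $\hat\Gamma_i(v)$.

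Because $U$ has a bounded density, $\mathbb Ew(v-U)\le C/K$ for every $v$. The block average of $w(v-U)$ thus has second moment at most $C/K^2$. The argument for $\hat\mu$, with $V$ fixed at $v$, and (10) give

$$
\sup_v\mathbb E\{\hat\Gamma_i(v)-\Gamma_i(v)\}^2\le\frac C{K^2}+\frac{Ct}Ne^{CK^2/b}\le\frac{Ct}{T\Lambda}.
$$

In the estimated composition, each $\hat\Gamma_i$ is independent of its argument. The Lipschitz bounds and induction along the path show that the estimated integral has mean squared error at most $Ct/(T\Lambda)$. Take the median over groups as before. ∎

## Appendix B. Proofs of the lower bounds

### B.1 Construction

Write $\mathrm{Aff}(P,P')=\int\sqrt{dP\,dP'}$. Affinity is multiplicative over products, and it cannot decrease when the data are replaced by a function of them. Also $\int\min(dP,dP')\ge\mathrm{Aff}^2/2$ (Tsybakov, 2009, Chapter 2). Two densities on $[0,1]$ that are at least $1/2$ and differ by at most $\epsilon\le1$ have affinity at least $e^{-\epsilon^2}$.

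Label the classes so that the pair $(1,3)$ attains the minimum in (2). Write $T=T_{13}$ and $\Lambda=\Lambda_{13}$. Until the proof of Theorem 3, assume $N>T$, so that $\log2\le\Lambda\le Cn^{1/7}$. We choose a small constant $\alpha$, then a large $C_3\ge2$, then a small $c_3$, and finally take $n$ large. Put

$$
\eta=\sqrt{\Lambda/n},\qquad k=C_3\sqrt{n\Lambda},\qquad\phi=c_3\sqrt{n\Lambda}\,\varepsilon^*.
$$

Using $N^*=nm_{13}+T\Lambda$ and $nm\le N\le Te^\Lambda$, we obtain

$$
\phi^2\le\frac{c_3^2t}{t+nm_{13}^+},\qquad \frac{nm_{13}\phi^2}{k^2}\le c_3^2t,\qquad m\phi^2e^{-\Lambda}\le c_3^2t.\tag{11}
$$

Fix a nonzero smooth function $\psi\ge0$ supported in $[1/3,2/3]$. Let $\psi_n$ be its convolution with the centered normal density of standard deviation $n^{-1/4}$. Define the entire function

$$
\lambda(z)=\alpha z(1-z)\psi_n(z).
$$

An imaginary shift of at most $n^{-1/4}$ multiplies the modulus of this normal density by at most $e^{1/2}$, and $\eta\le n^{-1/4}$. Hence, for $0\le\mathrm{Re}\,z\le1$, $|\mathrm{Im}\,z|\le\eta$ and $d\le3$,

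$$
|\lambda^{(d)}(z)|\le C\alpha,\qquad\text{and}\qquad|\lambda^{(d)}(z)|\le Ce^{-\sqrt n/72}\ \text{ if }\mathrm{Re}\,z\notin(\tfrac16,\tfrac56).\tag{12}
$$

For $|z|<1$ and real $\theta$, define

$$
h(z,\theta)=2\arg(1-ze^{-\mathrm i\theta}),\qquad W(z,\theta)=1+\partial_\theta h(z,\theta)=\frac{1-|z|^2}{|e^{\mathrm i\theta}-z|^2}.
$$

Thus $W$ is the Poisson kernel. For $x\in[0,1]$ and real $\varphi$, set

$$
G_\varphi(x)=x+\frac{h(\lambda(x)^2e^{\mathrm i\varphi},kx)}k,\qquad H(x)=x+\frac{h(\lambda(x),kx)}k,\qquad Q(x)=x-\alpha x(1-x).
$$

These functions fix $0$ and $1$ and have derivatives $1+O(\alpha)$. The two models are

$$
\mathbf F^\pm:\qquad F_1=G_{\pm\phi},\qquad F_3=Q\circ H,\qquad F_r(x)=x\quad(r\ne1,3).
$$

For small $\alpha$, all densities lie in $[3/4,5/4]$ and all likelihood ratios are at most $L$.

Apart from $Q$, the classes are described locally by the points $\lambda^2e^{\pm\mathrm i\phi}$, $0$ and $\lambda$ of the hyperbolic disk. The two triangles are mirror images. A two-class client essentially sees one side length, whereas $A_{13}$ depends on the signed area. The next three lemmas make this precise.

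### B.2 Information and separation

**Lemma 8.** *If a client holds class 1 but not class 3, its rank laws under $\mathbf F^\pm$ satisfy $1-\mathrm{Aff}\le C\phi^2e^{-\Lambda}$.*

*Proof.* Give class 1 the distribution $G_\varphi$. An ordering $\sigma$ of the client's observations has probability

$$
P_\sigma(\varphi)=\int_{0<x_1<\dots<x_{n_l}<1}\ \prod_i f_{\sigma(i)}(x_i)\,dx,
$$

where each $f_i$ is either $G_\varphi'$ or $1$. We continue $P_\sigma$ to complex arguments by moving the path of integration together with the parameter.

*Step 1: analytic continuation.* For complex $\zeta$ and $z$, put

$$
G_\zeta(z)=z+\frac{\mathrm i}k\Big[\log\{1-\lambda(z)^2e^{\mathrm i(kz-\zeta)}\}-\log\{1-\lambda(z)^2e^{-\mathrm i(kz-\zeta)}\}\Big].
$$

This agrees with the earlier definition for real arguments. Consider the paths

$$
z_y(x)=x+\mathrm iy\min\{1,6x,6(1-x)\},\qquad0\le x\le1.
$$

Call $(\zeta,y)$ admissible if $|y|\le\eta$ and $|\mathrm{Im}\,\zeta-ky|<1$. For an admissible pair, the quantities $|\lambda^2e^{\pm\mathrm i(kz-\zeta)}|$ are at most $C\alpha^2$ on the horizontal part of $z_y$. On the sloping parts they are $O(1/n)$, by (12) and $k\eta=C_3\Lambda=o(\sqrt n)$. Hence $G_\zeta$ is holomorphic near $z_y$.

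Define $P_\sigma(\zeta)$ as the iterated integral of the corresponding forms $dG_\zeta$ and $dz$ along $z_y$. For fixed $\zeta$, the admissible values of $y$ form an interval. The integral is constant on that interval, by Cauchy's theorem applied to the successive primitives. For fixed $y$, it is holomorphic in $\zeta$. This gives a $2\pi$-periodic holomorphic extension of $P_\sigma$ to $|\mathrm{Im}\,\zeta|<k\eta+1$.

*Step 2: a bound summed over all orderings.* Take $y=\pm\eta$ and $\zeta=\varphi+\mathrm iky$, and let $f(x)=\frac d{dx}G_\zeta(z_y(x))$.

On the horizontal part, $kz_y(x)-\zeta=kx-\varphi$ is real. There $f(x)$ is given by the formula for $G_\varphi'(x)$, with $\lambda$ and $\lambda'$ evaluated at $x+\mathrm iy$. Thus $f=G_\varphi'+O(\eta)$ by (12). On the sloping parts, $f=(1+O(1/n))(1\pm6\mathrm iy)$.

In all cases $\mathrm{Re}\,f\ge1/2$ and $|\mathrm{Im}\,f|\le C\eta$. Moreover $\int_0^1f=G_\zeta(1)-G_\zeta(0)=1$. Therefore

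$$
\int_0^1|f|\le\int_0^1\{\mathrm{Re}\,f+(\mathrm{Im}\,f)^2\}\le1+C\eta^2.
$$

The same bound holds for $\int|z_y'|$. The simplices indexed by $\sigma$ tile the unit cube, so

$$
\sum_\sigma|P_\sigma(\varphi\pm\mathrm ik\eta)|\le(1+C\eta^2)^{n_l}\le e^{C_2\Lambda},\tag{13}
$$

where $C_2$ does not depend on $C_3$.

*Step 3: Hellinger distance.* Shift the line of integration in the Fourier coefficients of $P_\sigma$. By (13), $\sum_\sigma|\hat P_\sigma(d)|\le e^{C_2\Lambda-|d|k\eta}$ for every integer $d$. Since $k\eta=C_3\Lambda\ge1$, choosing $C_3\ge C_2+1$ gives

$$
\sum_\sigma\|P_\sigma''\|_\infty\le e^{C_2\Lambda}\sum_dd^2e^{-|d|k\eta}\le Ce^{-\Lambda}.
$$

A nonnegative $C^2$ function on $\mathbb R$ satisfies $(P')^2\le2\|P''\|_\infty P$ (Glaeser, 1963), because $P+uP'+u^2\|P''\|_\infty/2\ge0$ for all $u$. Thus $\sqrt{P_\sigma}$ is Lipschitz with constant $(\|P_\sigma''\|_\infty/2)^{1/2}$. It follows that

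$$
1-\mathrm{Aff}=\frac12\sum_\sigma\Big(\sqrt{P_\sigma(\phi)}-\sqrt{P_\sigma(-\phi)}\Big)^2\le\phi^2\sum_\sigma\|P_\sigma''\|_\infty\le C\phi^2e^{-\Lambda}.\qquad∎
$$

**Lemma 9.** *If a client holds exactly classes 1 and 3, its rank laws satisfy $\mathrm{Aff}\ge\exp(-Cn\phi^2/k^2)$.*

*Proof.* We find one change of scale that nearly matches both classes. It uses the Möbius invariance of the Poisson kernel, whose statistical use is developed by McCullagh (1996).

For small real $\lambda$, let $\mathcal M(z)=(z-\lambda)/(1-\lambda z)$. Then

$$
\mathcal M(\lambda^2e^{\mathrm i\varphi})=-\lambda\,\frac{1-\lambda e^{\mathrm i\varphi}}{1-\lambda^3e^{\mathrm i\varphi}}.
$$

Let $\beta$ be the argument of the fraction. The disk automorphism $\mathcal R(z)=\mathcal M^{-1}(e^{-2\mathrm i\beta}\mathcal M(z))$ fixes $\lambda$ and sends $\lambda^2e^{\mathrm i\varphi}$ to $\lambda^2e^{-\mathrm i\varphi}$.

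Write $\mathcal R(e^{\mathrm i\theta})=e^{\mathrm i(\theta+\xi)}$. The function $\xi$ is smooth in $(\lambda,\theta,\varphi)$ and periodic in $\theta$. It vanishes when $\lambda=0$ or $\varphi=0$. Möbius invariance states that

$$
W(\mathcal R(z),\theta+\xi)\,(1+\partial_\theta\xi)=W(z,\theta).\tag{14}
$$

Substitute $\lambda=\lambda(x)$, regard $\xi$ as a function of $(x,\theta,\varphi)$, and set $\tau(x)=x+\xi(x,kx,\phi)/k$. This map fixes $0$ and $1$ and has derivative $1+O(\alpha)$. It is therefore an increasing bijection of $[0,1]$.

We have $G_\varphi'(x)=g(x,kx,\varphi,1/k)$, where

$$
g(x,\theta,\varphi,\epsilon)=W(\lambda(x)^2e^{\mathrm i\varphi},\theta)+\epsilon\,\partial_x\{h(\lambda(x)^2e^{\mathrm i\varphi},\theta)\}.
$$

Consequently $(G_{-\phi}\circ\tau)'(x)-G_\phi'(x)=D(x,kx,\phi,1/k)$, where

$$
D(x,\theta,\varphi,\epsilon)=g(x+\epsilon\xi,\theta+\xi,-\varphi,\epsilon)(1+\partial_\theta\xi+\epsilon\,\partial_x\xi)-g(x,\theta,\varphi,\epsilon).
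$$

Here $x+\epsilon\xi\in[0,1]$ for $0\le\epsilon\le1$, since $|\xi|\le C\alpha x(1-x)$.

The function $D$ vanishes at $\varphi=0$. By (14), it also vanishes at $\epsilon=0$. By (12), $|\partial_\varphi\partial_\epsilon D|\le C$. Hence $|(G_{-\phi}\circ\tau)'-G_\phi'|\le C\phi/k$.

The same argument with the fixed point $z=\lambda$ gives $|(H\circ\tau)'-H'|\le C\phi/k$. Integrating gives $|H\circ\tau-H|\le C\phi/k$, and so $|(F_3\circ\tau)'-F_3'|\le C\phi/k$.

Applying $\tau^{-1}$ to every observation under $\mathbf F^-$ leaves the ranks unchanged. Each transformed observation has affinity at least $\exp(-C\phi^2/k^2)$ with its counterpart under $\mathbf F^+$. Multiplying over the observations proves the claim. ∎

**Lemma 10.** *The utilities of the two models satisfy $\omega^--\omega^+\ge c\phi/k$.*

*Proof.* Write $G_{-\phi}(x)-G_\phi(x)=\Phi(x,kx)/k$, where

$$
\Phi(x,\theta)=h(\lambda(x)^2e^{-\mathrm i\phi},\theta)-h(\lambda(x)^2e^{\mathrm i\phi},\theta).
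$$

Both $\Phi$ and $\partial_x\Phi$ are $O(\phi)$. Also $F_3'(x)=Q'(x)W(\lambda(x),kx)+O(1/k)$. For real $\lambda$, Poisson's formula gives

$$
\frac1{2\pi}\int_0^{2\pi}h(z,\theta)W(\lambda,\theta)\,d\theta=2\arg(1-\lambda z).
$$

Split $[0,1]$ into periods of length $2\pi/k$ and average over each. This yields

$$
A_{13}^--A_{13}^+=\int_0^1(G_{-\phi}-G_\phi)F_3'=\frac4k\int_0^1\arg\{1-\lambda(x)^3e^{-\mathrm i\phi}\}\,Q'(x)\,dx+O(\phi/k^2).
$$

Since $0<\phi\le c_3\le1$, the argument in the integrand is at least $c\lambda(x)^3\phi$. Moreover $\int\lambda^3\ge c$, because $\psi_n\to\psi$ uniformly. Hence $A_{13}^--A_{13}^+\ge c\phi/k$ for large $n$.

It remains to identify the maximizing class in (1). We have $F_3=Q+O(1/k)$, and every other distribution function is $x+O(1/k)$. Therefore $\gamma_3-1/2=\alpha/6+O(1/k)$, whereas for $r\ne3$,

$$
|\gamma_r-\tfrac12|=\frac{\pi_3}{1-\pi_r}\cdot\frac\alpha6+O(1/k)\le(1-c_0)\frac\alpha6+O(1/k).
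$$

So $\omega=\gamma_3-1/2$ in both models. The only term of $\gamma_3$ that changes is $A_{13}$, and its weight is at least $c_0$. ∎

### B.3 Completion of the proofs

**Proof of Theorem 3.** We first show that the laws of all the local ranks of one feature have affinity at least $e^{-t/4}$.

Suppose $N>T$. A client without class 1 has the same law in both models. For a client holding classes 1, 3 and another class, $|G_\phi'-G_{-\phi}'|\le C\phi$ gives affinity at least $\exp(-Cn\phi^2)$. Lemmas 8 and 9 cover the remaining clients. By (11), for small $c_3$,

$$
-\log\mathrm{Aff}\le C\Big(m\phi^2e^{-\Lambda}+\frac{nm_{13}\phi^2}{k^2}+nm_{13}^+\phi^2\Big)\le Cc_3^2t\le t/4.
$$

Since $\phi/k=(c_3/C_3)\varepsilon^*$, Lemma 10 gives the required utility gap.

If $N\le T$, then $N^*\ge N\log2$. In this case let all classes except class 3 be uniform, and take

$$
F_3^\pm(x)=x-\big(\alpha\mp c_3\sqrt{t/N}\big)x(1-x).
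$$

The utilities are $(\alpha\mp c_3\sqrt{t/N})/6$, so their gap is at least a constant multiple of $\varepsilon^*$. The affinity is at least $\exp(-Cc_3^2t)\ge e^{-t/4}$.

In either case, the Bayes error for one feature under equal prior probabilities is at least $e^{-t/2}/4=1/(4\sqrt{2p})$. Assign the two models to the features independently and uniformly. The posterior factorizes over features, so every procedure recovers the assignment with average probability at most

$$
\Big(1-\frac1{4\sqrt{2p}}\Big)^p\le e^{-\sqrt p/(4\sqrt2)}<e^{-\sqrt p/6}.\tag{15}
$$

An estimator whose errors are all smaller than half the utility gap would recover the assignment. This proves the last assertion. ∎

**Proof of Corollary 4.** We use the Ramsey reduction to order-invariant procedures of Moran et al. (1985). The product Ramsey theorem (Graham et al., 1990, Section 5.1) states the following. For every finite coloring of $\prod_{l,j}\binom{\mathbb N}{n_l}$ and every $S\ge\max_ln_l$, there are $S$-element sets $\mathcal Z_{lj}$ such that $\prod_{l,j}\binom{\mathcal Z_{lj}}{n_l}$ is monochromatic.

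Consider scales $g_{lj}(x)=z_{lj}(\lfloor Sx\rfloor)+Sx-\lfloor Sx\rfloor$, where $z_{lj}$ is strictly increasing and integer-valued. Replace the densities in Theorem 3 by their averages on the $S$ cells of $[0,1)$. As $S\to\infty$, this changes the joint law by $o(1)$ in total variation. The fractional parts of the records are then uniform and independent of each other and of the integer parts. With probability $1-o(1)$, the integer parts are distinct within each client and feature.

Fix a procedure with output in $\{+,-\}^p$ and a number $\epsilon>0$. After averaging over the fractional parts, its output law depends only on the sets $E_{lj}$ of integer parts and on the local ranks. Color $(E_{lj})$ by the list of these output probabilities, for all values of the local ranks, rounded to multiples of $\epsilon$. Let $z_{lj}$ enumerate the monochromatic sets $\mathcal Z_{lj}$.

On these scales, under every assignment, the output law is within $2^p\epsilon+o(1)$ of that of one fixed local rank procedure. The last inequality in (15) is strict, so taking $\epsilon$ small and $S$ large completes the proof. ∎
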